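\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\xC}{\mathcal{C}}
\newcommand{\xE}{\mathcal{E}}
\newcommand{\xM}{\mathcal{M}}
\newcommand{\Val}{\mathcal{V}\m{al}}
\newcommand{\Var}{\mathcal{V}\m{ar}}
\newcommand{\Mat}{\m{Mat}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CT}[2]{\mathrm{\Pi}#1.\ #2}
\newcommand{\eqE}{=_{\xE}}
\newcommand{\cvE}{\equiv_{\xE}}
\newcommand{\subE}{\sqsubseteq_{\xE}}
\newcommand{\simE}{\sim_{\xE}}
\newcommand{\up}[1]{\lceil #1\rceil}

\begin{document}
\title{Characterizing Equivalence of Logically Constrained Terms Modulo
Calculations and Order-Guarded or Regular Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equivalence of Constrained Terms Modulo Equations}
\institute{}
\maketitle

\begin{abstract}
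Takahata, Sch\"opf, Nishida and Aoto characterized when two existentially
constrained terms have the same instances. We extend their result to finite
sets of constrained terms, with instances compared modulo calculations and
constrained equations. The equations must keep distinct values distinct, and
their sides must contain neither values nor evaluated symbols. They must also be
order-guarded, as all unconstrained equations are, or else finitely many and
regular. Equivalence is then characterized by a $\forall\exists$-sentence over the
built-in model, to which each pair of term parts contributes one existential
constraint. For finitely many equality-guarded or regular equations, and with
free symbols allowed, equivalence is decidable exactly when matching and
$\forall\exists$-validity are. Finally, we classify the finite guard languages
over Presburger arithmetic on $\NN$ that contain $\le$ and are used together with
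unary constraints. Either they consist of order guards, or some finite set of
equations over them makes equivalence $\mathrm{\Pi}^0_2$-complete.
\end{abstract}

\section{Introduction}

Logically constrained term rewriting~\cite{KN13} adds data such as integers and
bit vectors to term rewriting by guarding rules with constraints over a fixed
model. Analyses in this framework manipulate \emph{constrained terms}, which
describe sets of terms, and they have to recognize when two descriptions denote
the same set. Takahata et al.~\cite{TSNA} solved this problem for two
existentially constrained terms. After a normalization, two satisfiable terms
are equivalent exactly when one renaming identifies their term parts and makes
their constraints logically equivalent.

That theorem compares instances by syntactic identity. Specifications usually
identify more terms: $1+2$ is $3$, parallel composition is commutative, and a
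later update of a map overwrites an earlier one. The criterion then fails.
If $\m f$ is commutative, $\m f(x,y)\ [x\le y]$ describes all terms
$\m f(m,n)$ with integers $m,n$, although no renaming makes $x\le y$ valid. With other
equations, equivalent terms can differ in shape and in their number of variables.

In this paper, we characterize subsumption and equivalence of finite sets of
constrained terms modulo calculations and a set $\xE$ of constrained equations.
We always assume that $\xE$ keeps distinct values distinct and that the sides of
its equations contain no values and no evaluated symbols. The results are as follows.
\begin{itemize}
\item Let $\xE$ be order-guarded, or finite and regular. The values for which
one term matches another are then described by \emph{finitely many} symbolic
conversions. This gives a sound and complete characterization of equivalence
(Theorem~\ref{thm:main}, our main result). An order-guarded $\xE$ may be
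infinite, non-linear, collapsing and erasing.
\item For unconstrained linear-regular equations without calculations, the
criterion of~\cite{TSNA} remains correct once the constraints are closed under a
permutation group. Given suitable free symbols and an infinite sort, this holds for no other
unconstrained theory (Theorems~\ref{thm:pg} and~\ref{thm:converse}).
\item For finite equality-guarded or regular $\xE$, with free symbols allowed, we
determine exactly when equivalence is decidable. In the equality-guarded case
with matching in NP and efficiently listable values, it reduces in polynomial
time to the equivalence of~\cite{TSNA} (Theorem~\ref{thm:check}).
\item Over Presburger arithmetic on $\NN$, the class of order guards cannot be
enlarged. Every finite guard language that contains $\le$ and does not consist of order
guards yields, with unary constraints, a finite $\xE$ whose equivalence problem
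is $\mathrm{\Pi}^0_2$-complete (Theorem~\ref{thm:dichotomy}).
\end{itemize}

The later work on existentially constrained terms~\cite{PPDP,ANS26} compares
instances syntactically, as does the work on differences of constrained
patterns~\cite{NKN25}. Covering one object by a disjunction of others is used for
constrained Horn clauses in~\cite{WER26}. Equations do appear in rewriting modulo
SMT, where Rocha, Meseguer and Mu\~noz~\cite{RMM17} lift matching to symbolic
terms under assumptions that include linearity and regularity. The subsumption
test in~\cite[Definition~4]{ELO26} asks for one matcher and one implication;
by the example above, this is not necessary for inclusion of instances. We take
constrained equations and their conversion relation from Aoto, Nishida and
Sch\"opf~\cite{ANS24}. Finiteness arguments for order constraints are known from
Datalog~\cite{Rev93,GS09}, and our treatment of calculations uses variable
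abstraction as in the combination of equational theories~\cite{BS96}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:equiv} defines
equivalence modulo equations. Section~\ref{sec:pg} treats pattern-general terms,
and Section~\ref{sec:general} proves the general characterization.
Section~\ref{sec:check} turns it into a decision procedure.
Section~\ref{sec:limits} classifies the guard languages.

\section{Preliminaries}\label{sec:prelim}

We follow~\cite{TSNA}, and~\cite{BN98} for term rewriting. The signature is
many-sorted, with infinitely many variables of each sort. There are finitely many
\emph{theory sorts}, among them $\m{Bool}$. The \emph{theory symbols} are
interpreted in a fixed model $\xM$, and they include the Boolean connectives and
equality on each theory sort. The remaining sorts and symbols are \emph{term
sorts} and \emph{term symbols}. Every element of $\xM$ is a constant, called a
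\emph{value}, and $\Val$ is the set of values.

A \emph{constraint} is a term of sort $\m{Bool}$ built from theory symbols and
variables. An \emph{existential constraint} has the form $\exists\vec x.\,\varphi$
for a constraint $\varphi$. We rename bound variables freely, so existential
constraints are closed under $\land$, $\lor$ and $\exists$. Validity in $\xM$ is
written $\vDash$. An \emph{assignment} on a set $W$ of variables is a
sort-preserving map $W\to\Val$, also read as a substitution. We write
$u\sigma\theta$ for $(u\sigma)\theta$.

An (existentially) \emph{constrained term} $\CT{X}{s\ [\Phi]}$ consists of a term
$s$, a set $X\subseteq\Var(s)$ of \emph{logical variables} of theory sorts, and
an existential constraint $\Phi$ with free variables in $X$. We omit
$[\m{true}]$. Its \emph{instances} are the terms $s\sigma$ such that $\sigma$ maps
$X$ to values satisfying $\Phi$. The other variables may be replaced by arbitrary
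terms. Throughout, we write
\[
c=\CT{X}{s\ [\Phi]},\qquad d=\CT{Y}{t\ [\Psi]},\qquad N=\Var(t)\setminus Y,
\]
and we rename $c$ and $d$ apart when comparing them. We write $c\sim d$ if they
have the same instances. We call $c$ \emph{satisfiable} if $\Phi$ is, and
\emph{value-free} if $s$ contains no value. It is \emph{pattern-general} if it is
value-free and each variable of $X$ occurs exactly once in $s$.

\begin{theorem}[Takahata et al.~{\cite[Section~5]{TSNA}}]\label{thm:source}
Every constrained term has the same instances as a pattern-general one.
For satisfiable pattern-general $c$ and $d$, we have $c\sim d$ if and only if some
renaming $\delta$ satisfies $t\delta=s$, $\delta(Y)=X$ and
$\vDash\Phi\Leftrightarrow\Psi\delta$.
\end{theorem}

The pattern-general form replaces each occurrence of a value or logical variable
by a fresh logical variable and records the replacement in the constraint. This
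takes polynomial time.

A \emph{constrained equation}~\cite{ANS24} has the form
$\CT{Z}{\ell\approx r\ [\pi]}$. Its \emph{sides} $\ell,r$ have the same sort, $Z$ is
a finite set of variables of theory sorts, and the \emph{guard} $\pi$ is a
constraint with $\Var(\pi)\subseteq Z$. A \emph{step} replaces a subterm
$\ell\gamma$ by $r\gamma$ or conversely, where $\gamma$ maps $Z$ to values
satisfying $\pi$. The equation is \emph{unconstrained} if $Z=\varnothing$ and
$\pi=\m{true}$.

We fix a set $\xC$ of non-value theory symbols, the \emph{evaluated symbols}. Each
$g\in\xC$ has the \emph{calculation equation}
$\CT{\{\vec z,z\}}{g(\vec z)\approx z\ [z=g(\vec z)]}$. For a set $\xE$ of
constrained equations, $\eqE$ is convertibility by $\xE$ alone, and $\cvE$ is
convertibility by $\xE$ and the calculation equations. Both relations are
congruences closed under substitutions. If $\xC$ contains all non-value theory
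symbols, $\cvE$ is the conversion relation of~\cite{ANS24}.

\section{Equivalence Modulo Equations and Calculations}\label{sec:equiv}

We begin with the standing assumption on equations and the relation to be characterized.

\begin{definition}[Theory]\label{def:theory}
A \emph{theory} is a set $\xE$ of constrained equations such that
(1) no side contains a value or an evaluated symbol, and
(2) $v\eqE v'$ implies $v=v'$ for all values $v,v'$.
\end{definition}

A value $v$ in a side can be replaced by a logical variable $z$ with the extra
guard $z=v$, so the substantial part of~(1) concerns evaluated symbols.
Condition~(2) is value-consistency (cf.~\cite{ANS24}).

\begin{definition}[Subsumption and Equivalence]
Let $A,B$ be finite sets of constrained terms. We write $A\subE B$ if every
instance of a member of $A$ is $\cvE$-equal to an instance of a member of $B$.
We write $A\simE B$ if $A\subE B$ and $B\subE A$. Braces around singletons are omitted.
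\end{definition}

For singletons and $\xE=\xC=\varnothing$, the relation $\simE$ is $\sim$.

\begin{example}\label{ex:basic}
Let $\xM$ be integer arithmetic.
\begin{enumerate}
\item If ${+}\in\xC$, then
$\CT{\{x\}}{\m g(x+1)\ [x\ge0]}\simE\CT{\{y\}}{\m g(y)\ [y\ge1]}$.
\item Finite maps satisfy the equations
\begin{align*}
&\CT{\{i,j\}}{\m{put}(\m{put}(m,i,a),j,b)\approx\m{put}(\m{put}(m,j,b),i,a)\ [i\ne j]},\\
&\CT{\{i\}}{\m{put}(\m{put}(m,i,a),i,b)\approx\m{put}(m,i,b)}.
\end{align*}
Let $u=\m{put}(\m{put}(\m{emp},i,a),j,b)$. Modulo these equations,
$\CT{\{i,j\}}{u}$ is equivalent to the set consisting of
$\CT{\{i,j\}}{u\ [i<j]}$ and $\CT{\{i\}}{\m{put}(\m{emp},i,a)}$.
\item Memory segments can be split and joined by
\[\CT{\{x,y,z\}}{\m{seg}(x,y)\approx\m{seg}(x,z)*\m{seg}(z,y)\ [x<z\land z<y]}.\]
Here a conversion can introduce values that occur in neither of its end terms.
\end{enumerate}
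\end{example}

Our results cover two classes of theories.

\begin{definition}[Order Guards]
A \emph{frame} consists of a total preorder $\preceq$ on the values of each theory
sort and a partition of these values into finitely many \emph{colors}, all
definable by constraints. An \emph{order guard} is a constraint equivalent to a
Boolean combination of atoms $z=z'$, $z\preceq z'$ and ``$z$ has color $k$'',
where $z,z'$ are variables.
\end{definition}

\begin{definition}[Tame Theories]
A theory is \emph{order-guarded} if all its guards are order guards for one
frame. It is \emph{regular} if $Z\subseteq\Var(\ell)=\Var(r)$ for each of its
equations. It is \emph{tame} if it is order-guarded, or finite and regular.
\end{definition}

Every unconstrained theory is order-guarded, and so are those of
Example~\ref{ex:basic}. A finite theory is \emph{equality-guarded} if its guards
are Boolean combinations of equalities between variables and values. It is then
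order-guarded, since each of these values can receive its own color. Regular
theories may have arbitrary guards, as in
$\CT{\{x,y\}}{\m{cons}(x,\m{cons}(y,l))\approx\m{cons}(y,\m{cons}(x,l))\ [|x-y|>8]}$.

The next notion separates the term parts from the constraints.

\begin{definition}[Matching Relation]
$\Mat(c,d)$ is the set of assignments $\rho$ on $X\cup Y$ such that
$s\rho\cvE t\rho\theta$ for some substitution $\theta$ of the variables in $N$.
\end{definition}

This set does not depend on $\Phi$ or $\Psi$. It is empty if $s$ and $t$ have
different sorts, a case that we ignore from now on.

\begin{lemma}\label{lem:generic}
We have $A\subE B$ if and only if, for every $c\in A$ and every assignment
$\sigma$ on $X$ satisfying $\Phi$, there are $d\in B$ and an assignment $\tau$ on
$Y$ satisfying $\Psi$ with $\sigma\cup\tau\in\Mat(c,d)$.
\end{lemma}
\begin{proof}
The condition says that each $s\sigma$ is $\cvE$-equal to an instance of a member
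of $B$. It is necessary because $s\sigma$ is an instance of $c$. Conversely, every
instance of $c$ has the form $s\sigma\gamma$ for such a $\sigma$. If
$s\sigma\cvE t\tau\theta$, then $s\sigma\gamma\cvE t\tau\theta\gamma$, and the
latter term is an instance of $d$.\qed
\end{proof}

\section{Pattern-General Terms and Their Equivalence}\label{sec:pg}

We first determine how far the form of Theorem~\ref{thm:source} survives. In this
section, $\xC=\varnothing$ and $\xE$ is unconstrained. An equation is
\emph{linear-regular} (cf.~\cite{SZ14}) if each of its variables occurs exactly
once on each side. Associativity, commutativity and unit laws are examples.

\begin{definition}[Symmetry Group]
Let $H(c,d)$ be the set of sort-preserving bijections $\delta\colon Y\to X$ such
that $t\alpha\eqE s$ for some substitution $\alpha$ that agrees with $\delta$ on
$Y$. Let $G(c)=H(c,c)$. For $G=G(c)$ and an existential constraint $\Theta$ over
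$X$, let $\Theta^G=\bigvee_{\omega\in G}\Theta\omega$.
\end{definition}

\begin{lemma}\label{lem:group}
The set $G=G(c)$ is a group. If $\delta\in H(c,d)$ and $H(d,c)\neq\varnothing$, then
$H(c,d)=G\circ\delta$ and $H(d,c)=\delta^{-1}\circ G$.
\end{lemma}
\begin{proof}
Composing substitutions shows $H(c,d)\circ H(d,e)\subseteq H(c,e)$. So $G$ is a
submonoid of a finite group, hence a group. For $\varepsilon\in H(d,c)$ we have
$\delta\circ\varepsilon\in G$, and thus
$\delta^{-1}=\varepsilon\circ(\delta\circ\varepsilon)^{-1}\in H(d,c)$.
Composition with $\delta$ and $\delta^{-1}$ now gives both equalities.\qed
\end{proof}

The lifting argument in the next proof is close to the matching lemma of~\cite{RMM17}.

\begin{lemma}\label{lem:linear}
Let $\xE$ be linear-regular, and let $c,d$ be pattern-general with $|X|=|Y|$.
For assignments $\sigma$ on $X$ and $\tau$ on $Y$, we have
$\sigma\cup\tau\in\Mat(c,d)$ if and only if $\tau=\sigma\circ\delta$ for some
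$\delta\in H(c,d)$.
\end{lemma}
\begin{proof}
For the \emph{if} part, apply $\sigma$ to $t\alpha\eqE s$. For the converse, let
$s\sigma\eqE t\tau\theta$. Call a term \emph{good} if it is value-free and contains
each variable of $X$ exactly once. Suppose $u$ is good and a step replaces
$u\sigma|_p=\ell\gamma$ by $r\gamma$. Since $\ell$ is linear and value-free,
$u|_p=\ell\gamma'$ for some $\gamma'$ with $z\gamma'\sigma=z\gamma$ for all
$z\in\Var(\ell)$. The term $u[r\gamma']_p$ is good, and $\sigma$ maps it to the
result of the step. By induction, there is a good $u$ with $s\eqE u$ and
$u\sigma=t\tau\theta$.

The term $u\sigma$ has exactly $|X|=|Y|$ occurrences of values. They are therefore
at the positions of the variables of $Y$ in $t$. So $u$ has the variables of $X$ at these
positions and agrees with $t\tau\theta$ elsewhere. Hence $u=t(\delta\cup\theta)$ for
a bijection $\delta\colon Y\to X$ with $\tau=\sigma\circ\delta$.\qed
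\end{proof}

\begin{theorem}\label{thm:pg}
Let $\xE$ be unconstrained and linear-regular, and $\xC=\varnothing$. Let $c,d$ be
satisfiable and pattern-general, and $G=G(c)$. Then $c\simE d$ if and only if
there is $\delta\in H(c,d)$ with $\delta^{-1}\in H(d,c)$ and
$\vDash\Phi^G\Leftrightarrow(\Psi\delta)^G$.
\end{theorem}
\begin{proof}
Steps preserve the number of occurrences of values. So $c\subE d$ implies
$|X|\ge|Y|$ by satisfiability, and both sides of the claim imply $|X|=|Y|$.
By Lemmata~\ref{lem:generic} and~\ref{lem:linear}, $c\subE d$ then means
$\vDash\Phi\Rightarrow\bigvee_{\delta\in H(c,d)}\Psi\delta$, and symmetrically for
$d\subE c$. Thus both sides of the claim also imply that $H(c,d)$ and $H(d,c)$ are
non-empty. Take any $\delta\in H(c,d)$. By Lemma~\ref{lem:group},
$\delta^{-1}\in H(d,c)$, and the two subsumptions mean
$\vDash\Phi\Rightarrow(\Psi\delta)^G$ and $\vDash\Psi\delta\Rightarrow\Phi^G$.
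As $G$ is a group, these hold together exactly when
$\vDash\Phi^G\Leftrightarrow(\Psi\delta)^G$.\qed
\end{proof}

For $\xE=\varnothing$ the group is trivial, and terms that match each other are
variants, so we recover the criterion of Theorem~\ref{thm:source}. In the
commutative example of the introduction, $G$ exchanges $x$ and $y$, and
$(x\le y)^G$ is valid. The hypothesis on $\xE$ is exact in the following sense.

\begin{theorem}\label{thm:converse}
Let $\xE$ be unconstrained and $\xC=\varnothing$. Suppose there are an infinite theory
sort $\iota$ and, for every sort, a term symbol $\m{box}$ from $\iota$ to that sort
which does not occur in $\xE$. If the condition of Theorem~\ref{thm:pg} holds for
all satisfiable pattern-general $c\simE d$, then $\eqE$ is generated by
linear-regular equations.
\end{theorem}
\begin{proof}
Let $\ell\approx r\in\xE$. Write $\ell=\ell'(p_1,\dots,p_m)\xi$ and
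$r=r'(q_1,\dots,q_n)\xi$, where $\ell',r'$ are linear terms with the displayed
distinct variables and $\xi$ maps variables to variables. Choose distinct values
$v_z$ of sort $\iota$ for the variables $z$ of $\ell$ and $r$. Let
\begin{align*}
c&=\CT{\{\vec x\}}{\ell'(\m{box}(x_1),\dots,\m{box}(x_m))\ [\textstyle\bigwedge_i x_i=v_{\xi(p_i)}]},\\
d&=\CT{\{\vec y\}}{r'(\m{box}(y_1),\dots,\m{box}(y_n))\ [\textstyle\bigwedge_j y_j=v_{\xi(q_j)}]}.
\end{align*}
Each has one instance, and these instances are $\eqE$-equal. By the hypothesis and
Lemma~\ref{lem:group}, the only solution of $\Phi$ satisfies $\Psi\delta$ for some
$\delta\in H(c,d)$. Write $\delta(y_j)=x_{f(j)}$. Then $f$ is a bijection,
$\xi(q_j)=\xi(p_{f(j)})$ for all $j$, and
\[
\ell'(\m{box}(x_1),\dots,\m{box}(x_m))\eqE r'(\m{box}(x_{f(1)}),\dots,\m{box}(x_{f(n)})).
\]
Take distinct values $w_1,\dots,w_m$ of sort $\iota$. Their classes in the quotient
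of the term algebra by $\eqE$ are distinct. Reinterpret the symbols $\m{box}$ there
so that $[w_i]$ is sent to $[p_i]$ by the symbol of the appropriate sort. The result
is still a model of $\xE$. Evaluating $x_i$ as $[w_i]$ gives
$\ell'(p_1,\dots,p_m)\eqE r'(p_{f(1)},\dots,p_{f(n)})$. This equation is
linear-regular, and $\xi$ maps it to $\ell\approx r$.\qed
\end{proof}

\section{General Characterization of Equivalence}\label{sec:general}

By Theorem~\ref{thm:converse}, bijections between logical variables cannot describe
equivalence in general. We replace them by symbolic conversions, which may
mention additional values. From now on, $\xC$ is arbitrary.

\begin{definition}[Certificate]
Let $V$ be a finite set of variables of theory sorts and $\chi$ a constraint over
$V$. A \emph{symbolic step} replaces a subterm $\ell\gamma$ by $r\gamma$ or
conversely, where $\gamma(Z)\subseteq V$ and $\vDash\chi\Rightarrow\pi\gamma$. Here
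$\CT{Z}{\ell\approx r\ [\pi]}$ is an equation of $\xE$, a calculation equation, or
an \emph{identity equation} $\CT{\{z,z'\}}{z\approx z'\ [z=z']}$.

A \emph{certificate} for $(c,d)$ consists of such $V$ and $\chi$ with
$V\cap\Var(s,t)=X\cup Y$, a substitution $\theta$ of the variables in $N$, and a
sequence of symbolic steps from $s$ to $t\theta$. Its \emph{condition} is
$\exists\vec w.\,\chi$, where $\vec w$ lists $V\setminus(X\cup Y)$.
\end{definition}

\begin{lemma}\label{lem:sound}
Every assignment on $X\cup Y$ that satisfies the condition of a certificate belongs
to $\Mat(c,d)$.
\end{lemma}
\begin{proof}
Extend it to an assignment $\rho$ on $V$ satisfying $\chi$. Applying $\rho$ turns
each symbolic step into a step or an identity. So $s\rho\cvE t\theta\rho$, and
$t\theta\rho=t\rho\theta'$ for $\theta'=\{y\mapsto y\theta\rho\mid y\in N\}$.\qed
\end{proof}

We will show that finitely many certificates cover $\Mat(c,d)$. There are two
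obstacles: a conversion can perform any number of calculations, and it can pass
through any number of values. We deal with them in this order.

\begin{definition}[Matching Systems]\label{def:systems}
Let $O$ be the set of occurrences of evaluated symbols in $s$ and $t$. For $o\in O$,
let $g_o(u_{o,1},\dots,u_{o,n})$ be the subterm at $o$, and take fresh variables
$a_{o,1},\dots,a_{o,n},b_o$ of the argument and result sorts. Let $W$ consist of
$X\cup Y$ and these variables, and let
\[\textstyle\kappa=\bigwedge_{o\in O}b_o=g_o(a_{o,1},\dots,a_{o,n}).\]
For $P\subseteq O$ and a subterm occurrence $u$ of $s$ or $t$, let $u^P$ result from
$u$ by replacing the subterm at each outermost $o\in P$ within $u$ by $b_o$.
The system $S_P$ consists of
\[
t^P\doteq s^P\qquad\text{and}\qquad u_{o,i}^P\doteq a_{o,i}\quad\text{for all $o\in P$ and all $i$.}
\]
An assignment $\rho$ on $W$ \emph{solves} $S_P$ if some substitution $\theta$ of the
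variables in $N$ satisfies $u\rho\theta\eqE u'\rho$ for all $u\doteq u'$ in $S_P$.
\end{definition}

No right-hand side of $S_P$ contains a variable of $N$, and solving $S_P$ involves
no calculation.

\begin{lemma}\label{lem:calc}
Distinct values are not $\cvE$-equal. Moreover, an assignment belongs to $\Mat(c,d)$
if and only if it extends to an assignment on $W$ that satisfies $\kappa$ and
solves some $S_P$.
\end{lemma}
\begin{proof}
Let $\mathfrak A$ be the quotient of the term algebra by $\eqE$, modified as follows.
For $g\in\xC$ and values $v_1,\dots,v_n$, let $g^{\mathfrak A}([v_1],\dots,[v_n])$ be
the class of the value of $g(v_1,\dots,v_n)$ in $\xM$. All other operations and
arguments are unchanged. This is well defined by Definition~\ref{def:theory}(2).
Calculation steps preserve evaluation in $\mathfrak A$ by construction. So do steps
of $\xE$, because no side contains an evaluated symbol. Hence $\cvE$-equal terms
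evaluate equally in $\mathfrak A$, which proves the first claim.

\emph{Only if.} Let $s\rho\cvE t\rho\theta$. Let $\eta_0$ be the evaluation in
$\mathfrak A$ with $\eta_0(x)=[x]$ for all variables $x$. Put
$\eta(u)=\eta_0(u\rho\theta)$ for subterms $u$ of $s$ and $t$, so that
$\eta(s)=\eta(t)$. Choose $\theta'(y)\in\eta(y)$ for $y\in N$. Let $P$ be the set of
$o\in O$ such that every $\eta(u_{o,i})$ contains a value. Extend $\rho$ by taking
this value for $a_{o,i}$ if $o\in P$, and any value otherwise. Then choose the
values of the $b_o$ so that $\kappa$ holds. We claim that
\[\eta(u)=[u^P\rho\theta']\]
for every subterm occurrence $u$, by induction on $u$. This is clear for variables.
If the root of $u$ is some $o\in P$, both sides equal $[\rho(b_o)]$. Otherwise the
root symbol acts on the arguments as in the unmodified quotient, and the induction
hypothesis applies. The claim for $s$, $t$ and the $u_{o,i}$ shows that $\rho$ solves
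$S_P$ with $\theta'$.

\emph{If.} Let $\rho$ satisfy $\kappa$ and solve $S_P$ with $\theta$. By induction,
$u\rho\theta\cvE u^P\rho\theta$ for every subterm occurrence $u$. Indeed, at
$o\in P$ the arguments convert to the values $\rho(a_{o,i})$, and one calculation
gives $\rho(b_o)$. Thus $s\rho\cvE s^P\rho\eqE t^P\rho\theta\cvE t\rho\theta$.\qed
\end{proof}

Suppose now that $c,d$ are value-free and $\rho$ solves $S_P$. A \emph{witness} for
$\rho$ consists of a suitable $\theta$ and a conversion by $\xE$ for each equation of
$S_P$. We may assume that no variable of $W$ occurs in it, by applying $\rho$
throughout. Its \emph{support} is the finite set $U$ consisting of the values of $\rho$,
the values in $\theta$ and in the conversions, and the values given to logical
variables in its steps. A sort-preserving map $h\colon U\to\Val$ \emph{respects}
the witness if the guard of each of its steps remains true when $h$ is applied to
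the values of the logical variables.

\begin{lemma}\label{lem:lift}
Let $c,d$ be value-free. For each witness for $\rho$ and $S_P$ there is a
certificate with the following property. If $h$ respects the witness and
$h\circ\rho$ satisfies $\kappa$, then the restriction of $h\circ\rho$ to $X\cup Y$
satisfies the condition of the certificate.
\end{lemma}
\begin{proof}
Take fresh variables $z_v$ for $v\in U$, and let $V=W\cup\{z_v\mid v\in U\}$. For a
term $u$ of the witness, let $\overline u$ result from replacing each value $v$ by $z_v$.
For a substitution $\gamma$, let $\overline\gamma(x)=\overline{\gamma(x)}$. Let
$\Gamma$ be the conjunction of the constraints $\pi\overline\gamma$ over all steps of
the witness, where $\pi$ is the guard and $\gamma$ the substitution of the step. Put
\[\textstyle\chi=\kappa\land\Gamma\land\bigwedge_{w\in W}w=z_{\rho(w)}.\]
Since the sides of $\xE$ are value-free, the map $u\mapsto\overline u$ turns each step of
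the witness into a symbolic step. For $u\doteq u'$ in $S_P$, identity equations
connect $u\overline\theta$ with $\overline{u\rho\theta}$, and $u'$ with
$\overline{u'\rho}$. Hence $u\overline\theta$ and $u'$ are connected by symbolic steps.

By induction, $u\overline\theta$ is now connected with $u^P\overline\theta$ for every
subterm occurrence $u$ of $s$ or $t$. At $o\in P$, convert the arguments to the
$a_{o,i}$ and use the calculation equation, whose guard follows from $\kappa$. So $s$,
$s^P$, $t^P\overline\theta$ and $t\overline\theta$ are connected, and we have a certificate.
For $h$ as in the statement, the assignment $w\mapsto h(\rho(w))$,
$z_v\mapsto h(v)$ satisfies $\chi$.\qed
\end{proof}

It remains to see that finitely many witnesses suffice. Recall that every subset
of a well-quasi-order (wqo) has a finite \emph{basis}, that is, a finite subset
with a member below each of its elements. Finite products of wqos are wqos. By
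Higman's lemma~\cite{Hig52}, words over a wqo form a wqo when a word is below
another if it is dominated letter by letter by a subsequence of the other.

\begin{lemma}\label{lem:finite}
Let $\xE$ be tame and $c,d$ value-free. Let $R$ be a set of assignments solving
$S_P$, each with a chosen witness. There are $\rho_1,\dots,\rho_k\in R$ such that
every $\rho\in R$ equals $h\circ\rho_i$ for some $i$ and some $h$ that respects the
witness for $\rho_i$.
\end{lemma}
\begin{proof}
First let $\xE$ be order-guarded. Consider $\rho\in R$ with support $U$. Label each
$v\in U$ by its color and the set $\{w\in W\mid\rho(w)=v\}$. The labels come from a
fixed finite set $\Lambda$. For each theory sort, list the classes of $\preceq$ in $U$
in increasing order. Record each class by the vector in $\NN^\Lambda$ that counts
its labels. This associates with $\rho$ one word over $\NN^\Lambda$ for each theory
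sort. These tuples of words form a wqo. Choose $\rho_1,\dots,\rho_k$ whose tuples are
a basis of those that occur.

If the tuple of $\rho_i$ is below that of $\rho$, map each class of the first support
injectively, preserving labels, into the class that dominates it. The resulting
map $h$ is injective, preserves colors, and preserves and reflects $\preceq$. It
therefore preserves all order guards and respects the witness for $\rho_i$. As it
preserves labels, $h\circ\rho_i=\rho$.

Now let $\xE$ be finite and regular. Steps preserve the set of values occurring in a
term, and the values given to logical variables occur in that term. Each conversion of
a witness ends in a term whose values are values of $\rho$. Each variable of $N$
occurs in a left-hand side of $S_P$. Hence the support is just $\rho(W)$.
Let the \emph{type} of $\rho$ record the truth values under $\rho$ of all equalities
$w=w'$ over $W$, and of all $\pi\gamma$, where $\pi$ is the guard of an equation with
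logical variables $Z$ and $\gamma\colon Z\to W$. There are finitely many types. Choose
one $\rho_i$ for each type occurring in $R$. If $\rho$ has the type of $\rho_i$, then
$h(\rho_i(w))=\rho(w)$ defines a map $h$ as required.\qed
\end{proof}

We can now prove the main theorem. The restriction to value-free terms loses
nothing, by the first part of Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:main}
Let $\xE$ be a tame theory and $\xC$ any set of evaluated symbols.
\begin{enumerate}
\item For all value-free $c,d$, there is a finite set of certificates such that the
disjunction $\mu_{c,d}$ of their conditions defines $\Mat(c,d)$. This set does not
depend on the constraints of $c$ and $d$.
\item For finite sets $A,B$ of value-free constrained terms, $A\subE B$ if and only
if, for every $\CT{X}{s\ [\Phi]}=c\in A$,
\begin{equation}\label{eq:main}
\vDash\ \Phi\ \Rightarrow\bigvee_{\CT{Y}{t\,[\Psi]}\,=\,d\,\in\,B}\exists Y.\ (\Psi\land\mu_{c,d}).
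\end{equation}
Thus $A\simE B$ if and only if these implications and those with $A,B$ exchanged
are valid.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $P\subseteq O$, apply Lemma~\ref{lem:finite} to the set of all assignments
that satisfy $\kappa$ and solve $S_P$. Collect the certificates that
Lemma~\ref{lem:lift} provides for the resulting $\rho_i$. There are finitely many,
and $\Phi,\Psi$ play no part in their choice. By Lemma~\ref{lem:sound}, every
solution of $\mu_{c,d}$ lies in $\Mat(c,d)$. Conversely, by Lemma~\ref{lem:calc}, a
member of $\Mat(c,d)$ extends to some $\rho$ that satisfies $\kappa$ and solves some
$S_P$. Then $\rho=h\circ\rho_i$ as in Lemma~\ref{lem:finite}, and
Lemma~\ref{lem:lift} shows that $\mu_{c,d}$ holds. This proves~(1).
Statement~(2) follows by Lemma~\ref{lem:generic}.\qed
\end{proof}

\begin{example}
Take the segment equation of Example~\ref{ex:basic}, $c=\CT{\{x,y\}}{\m{seg}(x,y)}$
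and $d=\CT{\varnothing}{m_1*(m_2*m_3)}$. The terms convertible with $\m{seg}(m,n)$
for $m<n$ are its subdivisions into consecutive non-empty segments, and for
$m\ge n$ no splitting is possible. So one certificate with two splitting steps suffices, and
$\mu_{c,d}$ is $\exists z_1,z_2.\ x<z_1\land z_1<z_2\land z_2<y$.
\end{example}

\section{Checking Equivalence}\label{sec:check}

From here on, the signature, $\xC$ and the values are effectively presented. A
\emph{$\forall\exists$-sentence} has the form $\forall\vec x\,\exists\vec y.\,\varphi$ for
a constraint $\varphi$. A finite conjunction of implications~\eqref{eq:main} can be
written as one such sentence.

\begin{corollary}\label{cor:re}
If $\xE$ is finite and tame and validity of $\forall\exists$-sentences is decidable,
then $\simE$ is recursively enumerable.
\end{corollary}
\begin{proof}
Enumerate finite sets of certificates and test~\eqref{eq:main} in both directions,
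with their conditions in place of the $\mu_{c,d}$. A successful test proves
equivalence by Lemmata~\ref{lem:generic} and~\ref{lem:sound}. If the sets are
equivalent, some test succeeds by Theorem~\ref{thm:main}.\qed
\end{proof}

For a decision procedure we must compute a formula for $\Mat(c,d)$. An
\emph{$\xE$-matching problem} consists of finitely many equations $u_i\doteq u_i'$
and a set of unknowns that occur in no $u_i'$. It asks for a substitution $\theta$
of the unknowns with $u_i\theta\eqE u_i'$ for all $i$. We say that \emph{free symbols
are allowed} if the signature has a term sort that is not the sort of any equation
and, for each sort declaration, infinitely many term symbols not occurring in $\xE$.

\begin{theorem}\label{thm:check}
Let $\xE$ be a finite theory that is equality-guarded or regular, and let free
symbols be allowed.
\begin{enumerate}
\item The relation $\simE$ on finite sets is decidable if and only if both
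$\xE$-matching and validity of $\forall\exists$-sentences are decidable.
\item Suppose that $\xE$ is equality-guarded, $\xE$-matching is in NP, and $n$
distinct values of any infinite theory sort can be listed in time polynomial in
$n$. Then $\simE$ on finite sets, $\sim$ on single terms, and validity of
$\forall\exists$-sentences reduce to each other in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) \emph{If.} Make all terms value-free. For regular $\xE$, define types as in the
proof of Lemma~\ref{lem:finite}. For equality-guarded $\xE$, let the type of an
assignment on $W$ record the truth values of the atoms $w=w'$ and $w=v$, where $v$
ranges over the values in the guards. In both cases, whether $\rho$ solves $S_P$
depends only on its type. In the regular case, the map $h$ of Lemma~\ref{lem:finite}
carries a witness to a witness. In the other case, two assignments of the same type
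differ by a sort-preserving permutation of $\Val$ that fixes the values in the
guards, and this permutation carries witnesses to witnesses.

Each type is a constraint. Decide whether it is satisfiable, find a solution by
enumeration if it is, and decide by $\xE$-matching whether that solution solves some
$S_P$. Let $\nu$ be the disjunction of the types that pass. By Lemma~\ref{lem:calc},
$\exists\vec a,\vec b.\ \kappa\land\nu$ defines $\Mat(c,d)$. With this formula
in~\eqref{eq:main}, equivalence becomes a computable $\forall\exists$-sentence.

\emph{Only if.} Let $\m{tup}$ denote free symbols whose result sort is not the sort
of any equation. No step applies at the root of a term headed by $\m{tup}$. By the
first claim of Lemma~\ref{lem:calc}, $\forall\vec x\,\exists\vec y.\,\varphi$ is valid
exactly when
\begin{equation}\label{eq:tup}
\CT{\{\vec x\}}{\m{tup}(\vec x)}\ \simE\ \CT{\{\vec x\}}{\m{tup}(\vec x)\ [\exists\vec y.\,\varphi]}.
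\end{equation}
Given a matching problem, exchange its evaluated symbols with unused free symbols.
Neither kind occurs in a side of $\xE$, so solvability is unchanged. Let $\vec z$ list
the variables of the problem that are not unknowns, and put
$c=\CT{\varnothing}{\m{tup}(u_1',\dots,u_k',\vec z)}$ and
$d=\CT{\varnothing}{\m{tup}(u_1,\dots,u_k,\vec z)}$. Then $\{c,d\}\simE\{d\}$ means
$c\subE d$. By Lemmata~\ref{lem:generic} and~\ref{lem:calc} with $O=\varnothing$, this
holds exactly when some $\theta$ satisfies $u_i\theta\eqE u_i'$ for all $i$ and
$z\theta\eqE z$ for all $z$ in $\vec z$. That is solvability of the problem.

(2) A type is now a list of polynomially many bits. Given $s$, $t$ and such a list, it
is in NP to decide whether an assignment of this type solves some $S_P$: construct
one from listed values, guess $P$, and run the matching algorithm. The
Cook--Levin construction~\cite{Cook71} gives, in polynomial time from $s$ and $t$, a
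propositional formula $\beta(\vec e,\vec q)$ such that $\exists\vec q.\,\beta$ holds
exactly for the accepted lists $\vec e$. Substitute the atoms for $\vec e$, and read
$\vec q$ as bound variables of sort $\m{Bool}$. The result can replace $\nu$ above. So
$\simE$ reduces to $\forall\exists$-validity in polynomial time, and~\eqref{eq:tup}
is a reduction in the other direction that uses single terms only. The case
$\xE=\xC=\varnothing$ gives the same reductions for $\sim$.\qed
\end{proof}

For example, let $\xE$ declare some non-evaluated symbols associative,
commutative or both. Steps preserve size, and $\eqE$ is decided in polynomial time by
flattening and sorting, so matching is in NP. Over the integers, equivalence of
finite sets modulo $\xE$ and calculations is thus no harder, up to polynomial time,
than the problem characterized in~\cite{TSNA}.

\section{Limits of the Characterization}\label{sec:limits}

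We now show that order guards mark an exact boundary. In this section, the theory
sorts are $\m{Nat}$ and $\m{Bool}$, and $\xM$ is Presburger arithmetic on $\NN$ with
congruence predicates. By quantifier elimination~\cite{End01}, constraints define
exactly the Presburger relations, and validity is decidable. Quantifier elimination
also gives the following periodicity. For each Presburger relation $Q(\vec u,k)$
there is $m\ge1$ such that, for every $\vec u$, we have
$Q(\vec u,k)\Leftrightarrow Q(\vec u,k+m)$ for all sufficiently large $k$.

Let $L$ be a finite set of Presburger relations on $\NN$ containing $\le$. An
\emph{$L$-guard} is a Boolean combination of atoms $R(\vec z)$, with $R\in L$ and
variables $\vec z$, and of constraints in one variable. A relation is
\emph{$L$-existential} if it is defined by $\exists\vec w.\,\pi$ for an $L$-guard $\pi$.
We call $L$ \emph{order-like} if, for some frame, all its relations are defined by
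order guards.

\begin{definition}[Ladder]
A \emph{ladder} for $L$ is a monotone function $F\colon\NN\to\NN$ such that $F(x)>x$
for all $x$ and the relation $y\le F(x)$ is $L$-existential.
\end{definition}

The next lemma is similar in spirit to the distinction between order and successor
in the classification of discrete temporal constraints~\cite{BMM18}.

\begin{lemma}\label{lem:ladder}
If $L$ has no ladder, then $L$ is order-like.
\end{lemma}
\begin{proof}
A \emph{grid} is a pair $(K,m)$ with $m\ge1$ and $\varnothing\ne K\subseteq\NN$ such
that $k\in K\Leftrightarrow k+m\in K$ for all $k\ge\min K$. Let $\up x$ be the least
$k\in K$ with $k\ge x$. Numbers with the same $\up x$ form a \emph{block}. Give each
$x\le\min K$ its own color, and color the larger numbers by their residue modulo $m$.
A number is determined by its block and its color. The \emph{shape} of a tuple
$\vec v$ records the colors of its entries and which comparisons
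$\up{v_i}\le\up{v_{i'}}$ hold. Each length has finitely many shapes.

Call the grid \emph{definable} if $\up y\le\up x$ is $L$-existential. The negation of
this relation is $\exists k\in K.\ x\le k<y$. So in a definable grid, having the same
shape is $L$-existential.

We write $R(\vec u,\vec v)$ for any division of the argument places of $R\in L$ into
two groups, and we compare tuples with numbers entry by entry. Call the grid
\emph{$j$-clean} if $R(\vec u,\vec v)\Leftrightarrow R(\vec u,\vec v')$ whenever
$k\in K$, $\vec u\le k$, and $\vec v,\vec v'>k$ have the same shape and length at
most $j$.

Suppose a grid is $j$-clean for the maximal arity $j$ in $L$. Two tuples of the same
shape agree on their entries up to $\min K$. Taking $k=\min K$ shows that membership
in each $R\in L$ depends only on the shape. So $L$ is order-like for the preorder
$\up x\le\up y$ and the above colors. It therefore suffices to construct a definable
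$j$-clean grid for every $j$. For $j=0$ take $(\NN,1)$. Let $(K,m)$ be definable and
$j$-clean. In what follows, $\vec v,\vec v'$ have length between $1$ and $j+1$.

\emph{Step 1: only the lowest block matters.} Let $\vec v,\vec v'$ have the same shape,
with $\up{\min\vec v}=\up{\min\vec v'}=k$ and $\vec u\le k$. Their entries in the block
of $k$ occupy the same places and have the same colors, so they coincide. At most $j$
entries lie above $k$. Hence $j$-cleanness gives
\begin{equation}\label{eq:low}
R(\vec u,\vec v)\Leftrightarrow R(\vec u,\vec v').
\end{equation}
For each $R$, each division of its places, and each shape, let $Q(\vec u,k)$ say that
$R(\vec u,\vec v)$ holds for some $\vec v$ of this shape with $\up{\min\vec v}=k$. Let
$m'$ be a multiple of $m$ that is an eventual period in $k$ for all these finitely
many Presburger relations.

\emph{Step 2: a bounded relation.} Let $T(x,y)$ say that
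$R(\vec u,\vec v)\land\neg R(\vec u,\vec v')$ holds for some $R\in L$, some division, some
$\vec u\le x$, and some $\vec v,\vec v'\ge y$ that have the same shape and are
congruent modulo $m'$ entry by entry. This relation is $L$-existential.

For fixed $x$, it fails for all large $y$. Indeed, there are finitely many
$\vec u\le x$. For large $y$, the numbers $k=\up{\min\vec v}$ and
$k'=\up{\min\vec v'}$ are large and congruent modulo $m'$. So $R(\vec u,\vec v)$ implies
$Q(\vec u,k)$, hence $Q(\vec u,k')$, and hence $R(\vec u,\vec v')$ by~\eqref{eq:low}.

Let $F(x)$ be the largest $y$ such that $T(x,y)$ or $\up y\le\up x$. The set of these
$y$ is downward closed and grows with $x$. Thus $F$ is monotone, $F(x)\ge\up x$, and
$y\le F(x)$ is $L$-existential. The set $D$ of fixed points of $F$ is a Presburger
subset of $K$. If $D$ were bounded by some $b$, then $x\mapsto\max(F(x),b+1)$ would be a
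ladder. So $D$ is infinite. By periodicity, there are a final segment $K'$ of $D$ and a
multiple $m''$ of $m'$ such that $(K',m'')$ is a grid. Write $\up x'$ for its rounding
function.

\emph{Step 3: the new grid is definable.} The function $F$ increases every number
outside $D$, and by monotonicity it never jumps over a fixed point. For
$x\ge\min K'$ we have $\up x'-x<m''$. Therefore
$\up x'=\max(F^{m''}(x),\min K')$ for all $x$. So the relation $\up y'\le\up x'$, which
says $y\le\up x'$, is $L$-existential.

\emph{Step 4: the new grid is $(j+1)$-clean.} Let $k\in K'$ and $\vec u\le k$, and let
$\vec v,\vec v'>k$ have the same new shape. They are congruent modulo $m''$, hence
modulo $m'$ and $m$. They also have the same old shape. Indeed, entries in different new
blocks are separated by a member of $K'\subseteq K$. If $v_i,v_{i'}$ share a new block,
then $v_i'-v_i=v'_{i'}-v_{i'}$, because a number is determined by its new block and
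color. This difference is a multiple of $m$, so the old comparisons agree as well.
If $R(\vec u,\vec v)$ and $R(\vec u,\vec v')$ differed, we would have $T(k,k+1)$,
contradicting $F(k)=k$.\qed
\end{proof}

\begin{lemma}\label{lem:hard}
If $L$ has a ladder, there is a finite theory $\xE$ with $L$-guards for which
$\simE$ is $\mathrm{\Pi}^0_2$-hard. This holds for every $\xC$, and already for two
single terms with constraint $\m{true}$.
\end{lemma}
\begin{proof}
Fix a deterministic counter machine~\cite{Min67} with initial state $\m q_0$ and a
state $\m{tick}$ whose only action is to pass to a state $\m q_1$. On input $e$, it
simulates the $e$-th program on $0,1,2,\dots$ in turn, and visits $\m{tick}$ after each
terminating simulation. It visits $\m{tick}$ infinitely often exactly when that program is
total, which is a $\mathrm{\Pi}^0_2$-complete property of $e$~\cite{Rog67}.

Represent counters by terms over constructors $\m o,\m s$ of a term sort, and lists of
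numbers by $\m{nil},\m{cons}$. Each state becomes a term symbol $\m q(x,l,\vec k,z)$.
Here $x$ has sort $\m{Nat}$, $l$ is a list, $\vec k$ are the counters, and $z$ has the
result sort, which is a further term sort. Each transition from a state other than
$\m{tick}$ gives an unconstrained equation
$\m q(x,l,\vec k,z)\approx\m q'(x,l,\vec k',z)$, where the linear counter patterns
express the increment, decrement or zero test. Let $F$ be a ladder, and let
$\exists\vec w.\,\pi$ define $x\le F(y)$ for an $L$-guard $\pi$. Add
\begin{align}
&\CT{\{x,y,\vec w\}}{\m{tick}(x,\m{cons}(y,l),\vec k,z)\approx\m q_1(y,l,\vec k,z)\ [\pi]},\label{eq:tick}\\
&\CT{\{x\}}{\m{tick}(x,\m{nil},\vec k,z)\approx z\ [x=0]}.\label{eq:exit}
\end{align}
Orient these and the calculation equations from left to right, and instantiate their
logical variables in all permitted ways. The resulting rewrite system is left-linear
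and has no overlaps, so it is confluent~\cite{Ros73}. Values are normal forms, and
hence $\xE$ is a theory.

Let $\vec k_e$ encode the initial counters for input $e$. With a free symbol $\m{pair}$, put
\[
c=\CT{\{x\}}{\m{pair}(x,z)},\qquad d_e=\CT{\{x\}}{\m{pair}(x,\m q_0(x,l,\vec k_e,z))}.
\]
Always $d_e\subE c$. By Lemma~\ref{lem:generic} and confluence, $c\subE d_e$ holds
exactly when, for every $n\in\NN$, there are terms $l',z'$ such that
$\m q_0(n,l',\vec k_e,z')$ rewrites to the variable $z$.

If there are infinitely many ticks, take $l'=[n-1,\dots,0]$ and $z'=z$. The first $n$
ticks use~\eqref{eq:tick}, as $i+1\le F(i)$, and the next one uses~\eqref{eq:exit}.
Suppose instead that there are only $p$ ticks. A rewrite sequence to $z$ must
use~\eqref{eq:exit} at the root. Until then, its root steps follow the run of the
machine, so at most $p$ of them use~\eqref{eq:tick}. The guards give $n\le F^p(0)$,
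which fails for large $n$. Thus $c\simE d_e$ exactly when the $e$-th program is total.\qed
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $L$ be a finite set of Presburger relations on $\NN$ that contains $\le$.
\begin{enumerate}
\item If $L$ is order-like, then every finite theory $\xE$ with $L$-guards is tame, so
Theorem~\ref{thm:main} applies to it, and $\simE$ is recursively enumerable.
\item Otherwise, there is a finite theory $\xE$ with $L$-guards for which $\simE$ is
$\mathrm{\Pi}^0_2$-complete, already for single terms with constraint $\m{true}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case~(1), refine the colors by the finitely many one-variable constraints in the
guards of $\xE$, and apply Corollary~\ref{cor:re}. In case~(2), $L$ has a ladder by
Lemma~\ref{lem:ladder}, and Lemma~\ref{lem:hard} gives hardness. Membership in
$\mathrm{\Pi}^0_2$ follows from Lemma~\ref{lem:generic}, since $\Mat(c,d)$ is
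recursively enumerable uniformly in $c$ and $d$.\qed
\end{proof}

In case~(2), equivalence has no sound and complete characterization by finite,
effectively checkable certificates of any kind.

\begin{example}
Adding ``$x$ is even and $y=x+1$'' to $\le$ gives an order-like language, with the
preorder $\lfloor x/2\rfloor\le\lfloor y/2\rfloor$ and parity as colors. Adding $y=x+1$
gives the ladder $x+1$, and adding $y\le2x$ gives the ladder $\max(2x,1)$.
\end{example}

\section{Conclusion}

We extended the characterization of~\cite{TSNA} from two constrained terms under
syntactic identity to finite sets modulo calculations and tame theories. A single
renaming becomes a group of permutations for unconstrained linear-regular theories
without calculations, and a finite set of certificates in general. Over Presburger
arithmetic on $\NN$, order-like languages are exactly the finite guard languages
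containing $\le$ for which equivalence modulo every finite theory has finite,
effectively checkable certificates.

Three restrictions remain. Evaluated symbols may not occur in the sides of equations,
so associativity of $+$ is covered only when $+$ is not evaluated. For general
order-guarded theories we prove that $\mu_{c,d}$ exists, but we compute a formula for
the matching relation only under the hypotheses of Theorem~\ref{thm:check}. Finally,
we have not classified guard languages over other models or without $\le$.

\end{document}
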